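# Worst-case limits of leverage-guided randomized eigenspace computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population degree-corrected block model with communities of equal volume, the degrees reveal the leverage scores of the eigenspace used for clustering. Eom, Hwang, Kim, and Jang recently used this fact to design test matrices. We determine what such knowledge is worth in the worst case. For a $k$-dimensional eigenspace and a block size $\ell\ge4k$, cap the leverage scores at the level at which they sum to one, and let $\Phi_*$ be the sum of the $\ell$ largest capped scores. The best expected squared cosine of the largest principal angle that a test matrix can guarantee is $(1+O(\sqrt{k/\ell}))\Phi_*$. Our main result extends this limit to arbitrary adaptive algorithms on positive semidefinite matrices with a fixed relative gap. If the scores are known to a fixed relative accuracy, then $p$ block multiplications can guarantee at most a constant times $\kappa^{2p}\Phi_*$, where $\kappa$ is the Chebyshev growth factor. When the relative error is below an explicit threshold, a block Krylov method matches this bound, which determines the number of passes up to an additive constant. For power-law degrees of exponent greater than two, the scores yield a polynomial gain when $k=1$, but only a bounded gain for each fixed $k\ge2$.

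## 1 Introduction

Randomized subspace iteration and block Krylov iteration compute a dominant eigenspace by repeatedly applying a matrix to a random block of vectors [10, 14]. The number of passes over the matrix depends on the spectral gap and on the initial angle between the block and the eigenspace. Without information about the matrix, a Gaussian test matrix is minimax optimal for the randomized SVD [9, 19]. Prior information can be encoded in its covariance [3].

Eom, Hwang, Kim, and Jang [8] found a setting in which such information is free. Under the degree-corrected stochastic block model (DC-SBM) with communities of equal volume, the leverage scores of the target eigenspace are proportional to the degrees. Their method distributes the sketch dimension over degree strata, and their error bound depends on the allocation through a design functional $\Phi$. The best allocation requires more than the leverage scores, so they use a heuristic rule and suggest adaptive rules for future work. This leaves open how far any use of the scores, adaptive or not, can improve the guarantee.

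The lower bounds known to us do not settle this question. Simchowitz, El Alaoui, and Recht [17] hide a uniformly distributed eigenspace and determine the query complexity up to a constant factor. The Wishart arguments of [4, 20] and the reductions to block Krylov methods in [2, 5, 7] also use rotationally invariant inputs. Prescribed leverage scores destroy this invariance. They can also change the complexity completely: we show that a single eigenvector whose scores are known exactly can be approximated in one pass.

We answer the question for every leverage profile, with block size $\ell\ge4k$.

- We prove that a water-filling value $\Phi_*$ is the minimax quality of a test matrix, up to a factor $1+O(\sqrt{k/\ell})$.
- We prove that, for a fixed gap and fixed accuracy of the scores, no adaptive algorithm can guarantee more than a constant times $\kappa^{2p}\Phi_*$ in $p$ passes. This is attained when the scores are accurate enough.
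- We show that the bound deteriorates only logarithmically in the accuracy, apart from a factor of at most $p+2$, and that the logarithm is necessary for $k=1$.
- We construct population DC-SBM graphs with $K\ge3$ nearly balanced communities on which no degree-based test matrix asymptotically beats the Gaussian one. This requires a minimum degree of at least $2/K$ times the mean, frequently repeated degrees, and $\ell\gg K$.

Section 2 defines the model, and Section 3 introduces $\Phi_*$ and the matching algorithm. Section 4 states the results, Section 5 evaluates them for power laws, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Leverage profiles and capture

Throughout, $k\ge1$, $4k\le\ell\le n$, and $[m]=\{1,\dots,m\}$. A *profile* is a vector $\zeta$ with $1\ge\zeta_1\ge\dots\ge\zeta_n\ge0$ and $\sum_i\zeta_i=k$. If $Z\in\mathbb R^{n\times k}$ has orthonormal columns and rows $z_i^\top$, its leverage scores are $\|z_i\|^2$. For a subspace $\mathcal Q$ with orthogonal projector $\Pi$, the *capture*
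$$\operatorname{cap}(Z,\mathcal Q)=\lambda_{\min}(Z^\top\Pi Z)$$
is the squared cosine of the largest principal angle. It equals $1-\operatorname{dist}^2$ in the notation of [8].

For $\rho\in(0,1)$ and $\varepsilon\ge0$, let $\mathcal T(\zeta,\varepsilon,\rho)$ be the set of positive semidefinite matrices $T$ whose eigenvalues $\mu_1\ge\dots\ge\mu_n$ and $k$ leading eigenvectors $Z$ satisfy
$$\mu_k>0,\qquad \mu_{k+1}\le\rho\mu_k,\qquad e^{-\varepsilon}\zeta_i\le\|z_i\|^2\le e^{\varepsilon}\zeta_i\quad(i\in[n]).$$
The Chebyshev growth factor is
$$\kappa=\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}},\qquad\text{so that}\qquad \rho=\frac{4\kappa}{(1+\kappa)^2}.$$
Positive constants $c_\rho,C_\rho$ depend only on $\rho$, and $C_\rho$ may change from line to line.

### 2.2 Adaptive algorithms

A *$p$-pass algorithm* knows $\zeta$, $\varepsilon$, and $\rho$. In each pass it chooses $X\in\mathbb R^{n\times\ell}$ and receives $TX$ exactly. The choice may be any measurable function of the earlier answers and a random seed, and computation is free. The algorithm returns a subspace $\mathcal Q$ of dimension at most $(p+1)\ell$. We study
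$$\mathcal V_p(\zeta,\varepsilon)=\sup_{\text{algorithms}}\ \inf_{T\in\mathcal T(\zeta,\varepsilon,\rho)}\mathbb E\operatorname{cap}(Z,\mathcal Q).$$
A $0$-pass algorithm is a choice of random test matrix.

### 2.3 Stratified test matrices

The test matrices of [8] are block diagonal, with $\ell_j$ Gaussian columns supported on a stratum $\mathcal B_j$ of $n_j\ge\ell_j$ nodes, where $\sum_j\ell_j=\ell$. When each $\ell_j$ is large enough, the tangent of the largest principal angle after $p$ multiplications is, with high probability, at most $5\rho^p/\sqrt\Phi$. Here
$$\Phi=\lambda_{\min}\Big(\sum_j\frac{\ell_j}{n_j}W_j\Big),\qquad W_j=\sum_{i\in\mathcal B_j}z_iz_i^\top .$$
The full Gaussian test matrix has $\Phi=\ell/n$. The leverage scores give the traces of the $W_j$, but not the matrices themselves.

## 3 Truncated Gaussian projection

### 3.1 Water-filling

Let $t$ be the smallest solution of $\sum_i\min\{\zeta_i,t\}=1$, and define
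$$w_i=\min\{\zeta_i,t\},\qquad \Phi_*=\sum_{i\le\ell}w_i .$$
Every unit vector $u$ in a subspace with leverage scores $\zeta$ satisfies $u_i^2\le\zeta_i$, and $w$ is the flattest distribution of mass that these inequalities allow. We also set
$$\Gamma(m)=1-\sum_{i>m}\zeta_i,\qquad m_*=\max\big\{\ell,\ \#\{i:\zeta_i>t\}\big\}.$$

**Proposition 3.1.** *We have*
$$\Phi_*=\max_{\ell\le m\le n}\frac{\ell}{m}\Gamma(m)=\frac{\ell}{m_*}\Gamma(m_*)\ \ge\ \frac\ell n .$$
*If $k=1$, then $\Phi_*=\zeta_1+\dots+\zeta_\ell$. If $\zeta_n\ge1/n$, then $\Phi_*=\ell/n$.*

Appendix A proves this proposition.

### 3.2 The algorithm

**Algorithm 3.1** (truncated Gaussian block Krylov iteration).

1. Compute $m_*$ from $\zeta$.
2. Draw $\Omega\in\mathbb R^{n\times\ell}$ with independent standard Gaussian entries in rows $1,\dots,m_*$ and zeros elsewhere.
3. Return $\mathcal Q=\operatorname{range}[\Omega,T\Omega,\dots,T^p\Omega]$.

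This test matrix has at most two strata and gives the entire sketch dimension to the first. If $Z$ has scores $\zeta$, then $W_1\succeq\Gamma(m_*)I$, and hence $\Phi\ge\Phi_*$. The inequality for $W_1$ is the one behind deterministic leverage score sampling [15]. Our task is to show that nothing substantially better exists.

## 4 Analysis of leverage-guided algorithms

The results of this section are proved in Appendix B.

### 4.1 Optimal test matrices

**Theorem 4.1.** *For every profile,*
$$\big(1-\sqrt{k/\ell}\big)^2\,\Phi_*\ \le\ \mathcal V_0(\zeta,0)\ \le\ (1+2k/\ell)\,\Phi_* ,$$
*and Algorithm 3.1 achieves the left-hand side. Moreover, there is a single $Z$ with scores $\zeta$ for which every stratification and allocation has $\Phi\le(1+2k/\ell)\Phi_*$.*

The theorem solves the worst-case version of the design problem of [8] up to a factor $1+2k/\ell$. It also limits subspace iteration. For $T=ZZ^\top+\rho(I-ZZ^\top)$, each multiplication scales the tangent by exactly $\rho$, by (B.1) below. In particular, if every score is at least $1/n$ and $\ell\gg k$, knowing the scores brings asymptotically no gain.

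### 4.2 Adaptive algorithms

An adaptive method could reallocate its columns, reweight the coordinates in every pass, or round its iterates to the known magnitudes. Our main result covers all such methods.

**Theorem 4.2.** *For every profile, every $p\ge0$, and every $0<\varepsilon\le1$,*
$$\mathcal V_p(\zeta,\varepsilon)\ \le\ C_\rho\,\min\Big\{p+2,\frac1\varepsilon\Big\}\,\log\frac2\varepsilon\cdot\kappa^{2p}\,\Phi_* .$$

The constant is independent of $n$, $k$, $\ell$, $p$, and the profile. For the converse, let $\varepsilon_*=1/4$ if $k=1$ and $\varepsilon_*=\Gamma(m_*)/4$ if $k\ge2$. Proposition 3.1 gives $\varepsilon_*\ge\Phi_*/4\ge1/n$.

**Theorem 4.3.** *If $0\le\varepsilon\le\varepsilon_*$, then for every $T\in\mathcal T(\zeta,\varepsilon,\rho)$, Algorithm 3.1 satisfies*
$$\mathbb E\operatorname{cap}(Z,\mathcal Q)\ \ge\ \frac{\kappa^{2p}\Phi_*}{120+\kappa^{2p}\Phi_*}.$$

**Corollary 4.4.** *Let $0<\varepsilon\le\varepsilon_*$, and let $p_*$ be the least $p$ with $\mathcal V_p(\zeta,\varepsilon)\ge1/2$. With $D=\min\{\log(2/\Phi_*),1/\varepsilon\}\log(2/\varepsilon)$,*
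$$\frac{\log(1/\Phi_*)-\log D}{2\log\kappa}-C_\rho\ \le\ p_*\ \le\ \frac{\log(1/\Phi_*)}{2\log\kappa}+C_\rho .$$

For fixed $\rho$ and fixed $\varepsilon\le\varepsilon_*$, the number of passes is thus known up to an additive constant. For every profile, the choice $\varepsilon=n^{-2}$ is admissible and leaves an additive uncertainty of $O_\rho(\log\log n)$. Up to these terms, the scores are useful only for choosing the support of the starting block.

### 4.3 The role of accuracy

Theorem 4.2 excludes $\varepsilon=0$, and it has to. For $k=1$, exact scores leave only the signs unknown, as in eigenvector phase retrieval [18]. An exhaustive search can then test every sign pattern against one sketch.

**Proposition 4.5.** *There is a constant $C_\rho$ such that, if $k=1$ and $\ell\log(1/\varepsilon)\ge C_\rho n$, then $\mathcal V_1(\zeta,\varepsilon)\ge1/2$. This includes $\varepsilon=0$.*

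For the flat profile, $\Phi_*=\ell/n$. The factor $\log(2/\varepsilon)$ in Theorem 4.2 therefore cannot be replaced by $o(\log(1/\varepsilon))$.

### 4.4 Block models with three or more communities

A similar obstruction arises within the DC-SBM. A population graph with communities $\mathcal C_1,\dots,\mathcal C_K$ has weights $\psi_i\psi_{i'}B_{ab}$ for $i\in\mathcal C_a$ and $i'\in\mathcal C_b$. Let $d_i>0$ be its degrees, let $\operatorname{vol}=\sum_id_i$, and let $P_\perp$ project orthogonally to $(\sqrt{d_i})_i$. For positive definite $B$, the target eigenspace of [8] has dimension $k=K-1$. It consists of the vectors $(\sqrt{d_i}f_i)_i\in\operatorname{range}(P_\perp)$ with $f$ constant on each community. The deflated iteration of [8] starts from $P_\perp\Omega$.

**Proposition 4.6.** *Let $K\ge3$, let $\Delta$ be the sum of the distinct values among $d_1,\dots,d_n$, and suppose that $\beta=K\Delta/\operatorname{vol}\le1/8$. Let $t_K$ solve $\sum_i\min\{Kd_i/(2\operatorname{vol}),t_K\}=1$. There is a random population DC-SBM with these degrees, positive definite $B$, and community volumes within $(1\pm4\beta)\operatorname{vol}/K$ such that every random $\Omega\in\mathbb R^{n\times\ell}$ chosen from the degrees alone satisfies*
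$$\mathbb E\operatorname{cap}\big(Z,\operatorname{range}(P_\perp\Omega)\big)\le\frac{\ell\,t_K}{1-2\beta}.$$
*If $\min_id_i\ge2\operatorname{vol}/(Kn)$, then $t_K=1/n$.*

For fixed $K$, we have $\beta\to0$ if, for example, the degrees are integers of size $o(\sqrt n)$. Under the last condition of the proposition, no degree-based rule then beats the full Gaussian test matrix by more than a factor $1+o(1)$ as $\ell/K\to\infty$. This does not conflict with the gains reported in [8]. It shows that the approximation used there, that each $W_j$ is close to a multiple of the identity, does not follow from equal volumes.

## 5 Power-law profiles

Let $\zeta_i\propto i^{-\alpha}$ with $0<\alpha<1$, which corresponds to degree exponent $1+1/\alpha$. Fix $k$ and $\alpha$, and let $\ell\to\infty$ with $\ell=o(n)$. We compare $\Phi_*$ with the Gaussian value $\ell/n$.

For $k=1$, Proposition 3.1 gives $\Phi_*\sim(\ell/n)^{1-\alpha}$. For $k\ge2$, we have $\Gamma(\lceil\sigma n\rceil)\to1-k+k\sigma^{1-\alpha}$ uniformly on $[0,1]$, and the limit is negative near zero. Maximizing its ratio to $\sigma$ gives
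$$\frac{n\Phi_*}{\ell}\longrightarrow\begin{cases}1,&\alpha\le1-1/k,\\[1mm] \dfrac{(k-1)(1-\alpha)}{\alpha}\Big(\dfrac{k\alpha}{k-1}\Big)^{1/(1-\alpha)},&\alpha>1-1/k.\end{cases}$$
For degree exponent $2.5$, the asymptotic gains are:

| Dimension | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Gain $n\Phi_*/\ell$ | $(n/\ell)^{2/3}$ | $32/27$ | $1$ |

For these profiles $\varepsilon_*$ stays bounded away from zero. Indeed, for $k\ge2$ we have $\Gamma(m_*)\ge m_*/n>0$, and positivity of $\Gamma(m_*)$ keeps $m_*/n$ away from zero. For small fixed $\varepsilon$, Corollary 4.4 shows that the scores save asymptotically a fraction $\alpha$ of the $\log(n/\ell)/(2\log\kappa)$ passes when $k=1$. They save only $O(1)$ passes when $k\ge2$.

## 6 Conclusion

The worst-case value of leverage scores is governed by the flattest direction that the eigenspace can contain. The resulting quantity $\Phi_*$ controls both the best test matrix and, for approximate scores, the best adaptive algorithm.

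Three limitations remain. The hard matrices of Theorem 4.2 are positive semidefinite with a gap, which is all that the range bound of [8] uses, but we do not claim that they are graph operators. We do not know whether the factor $\min\{p+2,1/\varepsilon\}$ is necessary. Finally, our constant $C_\rho$ is not uniform as $\rho\to1$.

## Appendix A. Proof for Section 3

*Proof of Proposition 3.1.* The vector $w$ is nonincreasing, sums to one, and satisfies $w\le\zeta$. Hence, for $m\ge\ell$,
$$\Gamma(m)\le\sum_{i\le m}w_i\le\frac m\ell\Phi_* .$$
At $m=m_*$, the first inequality is an equality because $w_i=\zeta_i$ for $i>m_*$. So is the second, because either $m_*=\ell$ or $w_i=t$ for all $i\le m_*$. Taking $m=n$ gives $\Phi_*\ge\ell/n$. If $k=1$, then $w=\zeta$. If $\zeta_n\ge1/n$, then $w_i=1/n$ for all $i$. ∎

## Appendix B. Proofs for Section 4

We use four published facts. In the first two, $G\in\mathbb R^{a\times b}$ is standard Gaussian and $a\ge b$.

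- **(F1)** We have $\mathbb E\sigma_{\min}(G)\ge\sqrt a-\sqrt b$. With probability at least $1-2e^{-s^2/2}$, all singular values of $G$ lie within $\sqrt b+s$ of $\sqrt a$ [6, Theorem II.13].
- **(F2)** If $b\ge2$, then $\mathbb P\{\sigma_{\min}(G)\le s(a-b+1)/(e\sqrt a)\}\le s^{a-b+1}$ [10, Proposition A.3]. For $a\ge b+2$, integration gives $\mathbb E\sigma_{\min}(G)^{-2}\le e^2a/((a-b)^2-1)$. This also holds for $b=1$, where the expectation is $1/(a-2)$.
- **(F3)** Let a vector with entries in $[0,1]$ have sum $j+h$, where $j\ge0$ is an integer and $h\in[0,1]$. By the Schur–Horn theorem [11], it is the diagonal of $P+vv^\top$ for an orthogonal projector $P$ of rank $j$ and a vector $v$ with $Pv=0$ and $\|v\|^2=h$.
- **(F4)** If a random vector in $\mathbb R^N$ has independent coordinates with densities at most $b_0$, then its projection onto any subspace of dimension $1\le q<N$ has density at most $(\sqrt2\,b_0)^q$ [12, Theorem 1.1]. This sharpens a theorem of Rudelson and Vershynin [16].

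If $[Z,Z_c]$ is orthogonal, then
$$\frac1{\operatorname{cap}(Z,\mathcal Q)}-1=\min\big\{\|L\|^2:\operatorname{range}(Z+Z_cL)\subseteq\mathcal Q\big\},\tag{B.1}$$
where both sides may be infinite. Indeed, $\operatorname{range}(Z+Z_cL)$ has capture $1/(1+\|L\|^2)$. Conversely, if the capture is positive, then $\Pi Z(Z^\top\Pi Z)^{-1}=Z+Z_cL$ with $I+L^\top L=(Z^\top\Pi Z)^{-1}$.

### B.1 The truncated Gaussian test matrix

**Lemma B.1.** *Let $\Omega$ be Gaussian in its first $m\ge\ell$ rows and zero elsewhere, and suppose that $\gamma=1-\sum_{i>m}\|z_i\|^2>0$. Then $\operatorname{cap}(Z,\operatorname{range}\Omega)\ge(\ell\gamma/m)Y$ for a random variable $Y>0$ with $\mathbb EY\ge(1-\sqrt{k/\ell})^2$ and $\mathbb EY^{-1}\le15$.*

*Proof.* The first $m$ rows of $Z$ form a matrix whose Gram matrix is at least $\gamma I$. Let $\widehat Z$ be an orthonormal basis of its range, and let $\Pi$ project onto $\operatorname{range}\Omega\subseteq\mathbb R^m$. The capture bound holds with $Y=(m/\ell)\lambda_{\min}(\widehat Z^\top\Pi\widehat Z)$.

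Write a Gaussian $G\in\mathbb R^{m\times k}$ as $UW^{1/2}$, where $U$ is a Haar frame independent of $W=G^\top G$. Let $G_1,U_1$ consist of the first $\ell$ rows of $G,U$. By rotational invariance, $Y$ has the law of $(m/\ell)\sigma_{\min}(U_1)^2$. If $c$ is a unit right singular vector for $\sigma_{\min}(U_1)$, then testing $G_1$ on $W^{-1/2}c$ gives
$$\sigma_{\min}(G_1)^2\le\frac{\sigma_{\min}(U_1)^2}{c^\top W^{-1}c}\le\sigma_{\min}(U_1)^2\,c^\top Wc .$$
The variable $c^\top Wc\sim\chi^2_m$ is independent of $U$. It has mean $m$, and its reciprocal has mean at least $1/m$. Now (F1) gives the bound on $\mathbb EY$, and (F2) gives $\mathbb EY^{-1}\le e^2\ell^2/((\ell-k)^2-1)\le2e^2<15$. ∎

*Proof of Theorem 4.3.* Apply Lemma B.1 with $m=m_*$. For $k\ge2$, we have $\gamma\ge\Gamma(m_*)-(e^\varepsilon-1)\ge\Gamma(m_*)/2$. For $k=1$, we have $\gamma=\sum_{i\le m_*}\|z_i\|^2\ge e^{-1/4}\Gamma(m_*)$. In both cases the initial capture is at least $\Phi_*Y/2$.

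Let $\phi$ be the Chebyshev polynomial of degree $p$, rescaled to the interval $[0,\rho\mu_k]$. It satisfies $|\phi|\le1$ there and $\phi\ge\kappa^p/2$ on $[\mu_k,\infty)$. Write $T=Z\Sigma Z^\top+Z_c\Sigma_cZ_c^\top$. Applying $\phi(T)$ replaces $L$ in (B.1) by $\phi(\Sigma_c)L\phi(\Sigma)^{-1}$. Hence
$$\frac1{\operatorname{cap}(Z,\mathcal Q)}\le1+\frac{8}{\kappa^{2p}\Phi_*Y}.$$
Taking expectations and applying Jensen's inequality completes the proof. ∎

### B.2 Subspaces with a flat direction

Consider a partition of $[n]$ into *cells*. For a cell $B$, let $u_B$ denote $u$ with the entries outside $B$ set to zero. A *splitting* of $\zeta$ over the partition consists of a unit vector $u$ and an orthogonal projector $P$ of rank $k-1$ such that
$$P_{ii}+u_i^2=\zeta_i\quad\text{for all }i,\qquad Pu_B=0\quad\text{for all cells }B .$$
The projector $P+uu^\top$ then has leverage scores $\zeta$. Moreover, the pieces $u_B$ can be rescaled separately while $P$ stays fixed.

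**Lemma B.2.**

*(a) If $\sum_{i\notin\mathcal I}\zeta_i\le1$, there is a splitting over the cell $\mathcal I$ and the remaining singletons with $u_i^2=\zeta_i$ for $i\notin\mathcal I$.*

*(b) Let $\Gamma(m)\ge0$, and partition $[m]$ into cells $B$ with $\sum_{i\in B}\zeta_i\le1$. In each cell choose a leader, that is, an index with largest score, and let $\mathcal I$ be the set of leaders. Suppose that*
$$\sum_{i\in[m]\setminus\mathcal I}\min\{\zeta_i,s_0\}\ge\Gamma(m).$$
*Then there are $s\in[0,s_0]$ and a splitting over these cells and the singletons $\{i\}$, $i>m$, with the following properties. For $i>m$, $u_i^2=\zeta_i$. For $i\le m$, $u_i^2\le\min\{\zeta_i,s\}$, with equality if $i\notin\mathcal I$.*

*Proof.* For (a), the scores in $\mathcal I$ sum to $k-1+h$ with $h\in[0,1]$. Take $P$ and $u_{\mathcal I}$ from (F3), and set $u_i=\sqrt{\zeta_i}$ elsewhere.

For (b), fix $s\ge0$ and a cell $B$ with leader $i_0$. For the other indices of $B$, put
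$$h_i(s)=\min\{\zeta_i,s\},\qquad g_i(s)=\sqrt{h_i(s)\,(\zeta_i-h_i(s))}.$$
Let $c_B(s)$ be the minimum of $\big|\sum_{i\in B\setminus\{i_0\}}\pm g_i(s)\big|$ over all signs. This is a continuous function of $s$, and it vanishes if $B$ is a singleton. For a larger cell, a greedy choice of signs gives $c_B\le g_i$ for some nonleader $i$, so that $c_B^2\le h_i(\zeta_{i_0}-h_i)$.

The equation $h(\zeta_{i_0}-h)=c_B(s)^2$ therefore has real roots. Its smaller root $h_{i_0}(s)$ is continuous in $s$ and lies in $[0,\min\{\zeta_{i_0},s\}]$.

The continuous function $\sum_{i\le m}h_i(s)$ vanishes at zero and is at least $\Gamma(m)$ at $s_0$. Choose $s$ at which it equals $\Gamma(m)$. Put $u_i=\sqrt{h_i(s)}$ for $i\le m$ and $u_i=\sqrt{\zeta_i}$ for $i>m$, so that $\|u\|=1$.

By the definition of $h_{i_0}$, each cell $B\subseteq[m]$ supports a vector $y^B$ with entries $\pm\sqrt{\zeta_i-u_i^2}$ that is orthogonal to $u_B$. The numbers $\|y^B\|^2$ lie in $[0,1]$ and sum to $k-1$. Discard the zero vectors. By (F3), the remaining numbers form the diagonal of a projector $(\pi_{BB'})$ of rank $k-1$. Then
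$$P=\sum_{B,B'}\pi_{BB'}\frac{y^B(y^{B'})^\top}{\|y^B\|\,\|y^{B'}\|}$$
is a projector of rank $k-1$ with diagonal entries $\zeta_i-u_i^2$, and it annihilates every $u_B$. ∎

*Proof of Theorem 4.1.* The lower bound is Lemma B.1 with $m=m_*$.

For the upper bound, partition $[n]$ into as few cells of total score at most one as possible. Any two cells have combined score greater than one, so the set $\mathcal I$ of leaders has at most $2k$ elements. If $\sum_{i\notin\mathcal I}\zeta_i\le1$, apply Lemma B.2(a). Otherwise apply Lemma B.2(b) with $m=n$ and $s_0=1$. In the latter case $1=\|u\|^2\le\sum_i\min\{\zeta_i,s\}$, so $s\ge t$.

In both cases $u_i^2\ge w_i$ for $i\notin\mathcal I$. Every set $\mathcal J$ of size $\ell$ therefore satisfies
$$\sum_{i\in\mathcal J}u_i^2\le1-\sum_{i\notin\mathcal J\cup\mathcal I}w_i=\sum_{i\in\mathcal J\cup\mathcal I}w_i\le(1+2k/\ell)\Phi_* .$$
The same bound holds for $\sum_i\theta_iu_i^2$ whenever $\theta_i\in[0,1]$ and $\sum_i\theta_i\le\ell$.

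Let $J$ be a diagonal matrix of independent random signs, and let $T=J(P+uu^\top)J\in\mathcal T(\zeta,0,\rho)$. If $\Pi$ has rank at most $\ell$ and is independent of $J$, the expected capture is at most $\mathbb E\|\Pi Ju\|^2=\sum_i\mathbb E[\Pi_{ii}]u_i^2$. This proves the bound on $\mathcal V_0$.

For the last assertion, let $ZZ^\top=P+uu^\top$. Test the matrix that defines $\Phi$ on $Z^\top u$, and take $\theta_i=\ell_j/n_j$ for $i\in\mathcal B_j$. ∎

The adaptive bound needs a splitting with many small cells.

**Lemma B.3.** *There is a splitting in which one exceptional cell, possibly empty, has $\|u_B\|^2\le\Phi_*$, and all other cells have $\|u_B\|^2\le16\Phi_*/\ell$.*

*Proof.* Let $s_0=8\Phi_*/\ell$ and $\zeta_{n+1}=0$. Let $m\ge\ell$ be minimal with $\Gamma(m)\ge0$ and $\zeta_{m+1}\le s_0$. If $m=\ell$, apply Lemma B.2(a) with the exceptional cell $\mathcal I=[\ell]$, for which $\|u_{\mathcal I}\|^2=\Gamma(\ell)\le\Phi_*$.

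If $m>\ell$, group the last $2\lfloor m/4\rfloor$ indices of $[m]$ into pairs and leave the others as singletons. A paired index satisfies $i>m/2\ge2k$, so $\zeta_i\le k/i<1/2$. There are $\lfloor m/4\rfloor\ge\max\{1,m/8\}$ nonleaders, each of score at least $\zeta_m$.

If $\zeta_m>s_0$, the sum in Lemma B.2(b) is at least $ms_0/8=m\Phi_*/\ell\ge\Gamma(m)$. Otherwise, minimality gives $\Gamma(m-1)<0$, so $\Gamma(m)<\zeta_m\le s_0$ and one nonleader suffices. Lemma B.2(b) thus applies, and every cell has $\|u_B\|^2\le2s_0$. ∎

### B.3 Hiding a vector whose magnitudes are known

**Proposition B.4.** *There are constants $c_\rho\le1$ and $C_\rho$ with the following property. Let $0<\varepsilon\le1$, $\kappa^{2p}\ell\le c_\rho N$, and $\vartheta=1-1/(p+2)$. Let $a\in\mathbb R^N$ be positive, with $a_1^2\in[1/2,\ell]$ and $a_j^2\in[\vartheta,1]$ for $j\ge2$. Then there is a random $N\times N$ matrix $0\preceq M\preceq I$ such that:*

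1. *$\mu_1(M)>0$ and $\mu_2(M)\le\rho\mu_1(M)$;*
2. *its leading unit eigenvector $\hat x$ has $\hat x_j^2$ within a factor $e^{\pm\varepsilon/2}$ of $a_j^2/\|a\|^2$ for all $j$;*
3. *every $p$-pass algorithm has $\mathbb E\operatorname{cap}(\hat x,\mathcal Q)\le C_\rho\kappa^{2p}\ell\log(2/\varepsilon)/N$.*

The proof bounds the overlap pass by pass through truncated likelihoods, a strategy due to [17]. It also uses the Wishart conditioning argument of [4], of which rectangular versions appear in [1, 20]. The additional ingredient is Lemma B.6. It makes the likelihood estimate uniform in the strength of the planted direction, which lets us prescribe the magnitudes of the actual eigenvector.

**The distribution.** We choose $c_\rho$ so small that $N\ge100$ and $(p+1)\ell\le N/2$. Put $\delta=\varepsilon/26$ and $\varsigma^2=1+\delta^2/3$. Let
$$x_j=\sigma_ja_j+\delta\xi_j ,$$
where $\sigma_1=1$, the other $\sigma_j$ are random signs, and the $\xi_j$ are uniform on $[-1,1]$, all independent. Then $\|a\|^2\le2N$ and $\|x\|\le2\sqrt N$.

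Let $\nu=\lceil\kappa^2(\sqrt N+4)^2\rceil$, and let $G\in\mathbb R^{\nu\times N}$ be standard Gaussian and independent of $x$. For a parameter $R\ge1$, define
$$H=(I+Rxx^\top)^{-1/2}\,G^\top G\,(I+Rxx^\top)^{-1/2}.$$
We write $\mathbb P_0$ and $\mathbb E_0$ for the reference model $H=G^\top G$.

**Lemma B.5.** *Let a deterministic algorithm make $q\le N/2$ adaptive orthonormal queries $V=[v_1,\dots,v_q]$ to $H$, and put $F=HV(V^\top HV)^{-1/2}$. Given $x$, the transcript $(V,HV)$ has the following density with respect to $\mathbb P_0$:*
$$\mathcal L(x)=\frac{(1+R\|x\|^2)^{\nu/2}}{\big(1+R\|x\|^2-R\|V^\top x\|^2\big)^{(\nu-q)/2}}\;e^{-R\|F^\top x\|^2/2}.$$
*Moreover, $\mathbb E_0\det(F^\top F)^{-1/2}\le(N/2)^{-q/2}$.*

*Proof.* We claim that, under $\mathbb P_0$ and given the transcript, $H_q=H-FF^\top$ is Wishart with $\nu-q$ degrees of freedom and covariance $I-VV^\top$. This is clear for $q=0$. The next query $v\perp V$ is determined by the transcript, and its answer is equivalent to $H_qv$. By [13, Theorem 3.2.10], the pivot $v^\top H_qv$ is conditionally $\chi^2_{\nu-q}$, and
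$$H_{q+1}=H_q-\frac{H_qvv^\top H_q}{v^\top H_qv}$$
is conditionally independent of $H_qv$ with the asserted law. This proves the claim by induction.

Given $x$, the density of the whole matrix $H$ with respect to $\mathbb P_0$ is $(1+R\|x\|^2)^{\nu/2}e^{-Rx^\top Hx/2}$. By the claim, $x^\top Hx$ is conditionally distributed under $\mathbb P_0$ as
$$\|F^\top x\|^2+\big(\|x\|^2-\|V^\top x\|^2\big)\chi^2_{\nu-q}.$$
Taking the conditional expectation of the density gives $\mathcal L(x)$.

Since $V^\top H^2V\succeq(V^\top HV)^2$, we have $F^\top F\succeq V^\top HV$. The determinant of $V^\top HV$ is the product of the pivots, which are independent with laws $\chi^2_\nu,\dots,\chi^2_{\nu-q+1}$. The last assertion follows from $\mathbb E(\chi_d^2)^{-1/2}\le(d-2)^{-1/2}$ and $\nu-q-1\ge N/2$. ∎

**Lemma B.6.** *Fix $F\in\mathbb R^{N\times q}$ of rank $q<N$ and $U\in\mathbb R^{N\times d}$ with orthonormal columns. For $r\ge0$,*
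$$\mathbb E_x\Big[e^{-R\|F^\top x\|^2/2}\,\mathbf 1\big\{\|U^\top x\|>a_1+\varsigma(\sqrt d+r)\big\}\Big]\le b_F\,e^{-r^2/2},$$
*where $b_F=(4\pi/(R\delta^2))^{q/2}\det(F^\top F)^{-1/2}$, and $b_F=1$ if $q=0$.*

*Proof.* Let $y=x-a_1e_1$. Each $y_j$ has a density $f_j\le1/(2\delta)$ supported in $[-1.1,1.1]$. It also satisfies $\mathbb Ee^{hy_j}\le e^{\varsigma^2h^2/2}$, because $\cosh s\le e^{s^2/2}$ and $(\sinh s)/s\le e^{s^2/6}$.

Fix $h\in\mathbb R^N$. The function $f_j(s)e^{h_js-\varsigma^2h_j^2/2}$ has integral at most one. It is bounded by $f_j(s)e^{s^2/2}\le1/\delta$, whatever the value of $h_j$. By adding mass outside its support, we dominate it by a probability density bounded by $1/\delta$.

Apply (F4) to the product of these densities and the subspace $\operatorname{range}(F)$. The function $e^{-R\|F^\top(y+a_1e_1)\|^2/2}$ depends only on the projection of $y$ onto this subspace, and its integral there is $(2\pi/R)^{q/2}\det(F^\top F)^{-1/2}$. We obtain
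$$\mathbb E_x\big[e^{-R\|F^\top x\|^2/2}e^{\langle h,y\rangle}\big]\le b_F\,e^{\varsigma^2\|h\|^2/2}.$$
This also holds for $q=0$.

For $0\le\theta<1$, substitute $h=\sqrt\theta\,Ug/\varsigma$ and average over a standard Gaussian $g\in\mathbb R^d$:
$$\mathbb E_x\big[e^{-R\|F^\top x\|^2/2}e^{\theta\|U^\top y\|^2/(2\varsigma^2)}\big]\le b_F(1-\theta)^{-d/2}.$$
The event in the lemma implies $\|U^\top y\|>\varsigma(\sqrt d+r)$. Markov's inequality with $1-\theta=d/(\sqrt d+r)^2$ gives the bound
$$b_F\exp\Big(-\frac{r^2}2-r\sqrt d+d\log\big(1+r/\sqrt d\big)\Big)\le b_Fe^{-r^2/2}.\qquad∎$$

*Proof of Proposition B.4.*

**Step 1: normalization.** We have $\mathbb E\|x\|^2\ge\vartheta\varsigma^2(N-1)$. Each $x_j^2$ ranges over an interval of length $4a_j\delta$, so $\operatorname{Var}\|x\|^2\le4\delta^2\|a\|^2\le N/10$. Since $\vartheta\ge1/2$, Chebyshev's inequality shows that the event
$$\mathcal N=\{\|x\|^2\ge N_0\},\qquad N_0=\vartheta\varsigma^2(N-3\sqrt N),$$
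has probability at least $0.9$.

Put $\bar\kappa=\varsigma\sqrt{\nu/N_0}$. Then $\kappa^2\le\bar\kappa^2\le\kappa^2\vartheta^{-1}(1+C/\sqrt N)$ for an absolute constant $C$. Since $\vartheta^{-(p+1)}\le e$ and $p\le\log N/(2\log\kappa)$,
$$\bar\kappa^{2p+2}\le C_\rho\kappa^{2p}.\tag{B.2}$$

**Step 2: one pass.** Consider an algorithm that queries $H$, and condition on its seed. By orthogonalizing and padding, we may assume that the queries of the first $j$ passes form an orthonormal matrix $V_j$ with $j\ell$ columns. Let $V_{p+1}$ be an orthonormal basis of the output, padded to $(p+1)\ell$ columns. For $0\le j\le p$, the transcript of the first $j$ passes determines $V_{j+1}$.

Let $q=j\ell$ and $0\le\varphi<1$. On $\mathcal N\cap\{\|V_j^\top x\|\le\varphi\sqrt{N_0}\}$, Lemma B.5 gives
$$\mathcal L(x)\le(5RN)^{q/2}(1-\varphi^2)^{-\nu/2}e^{-R\|F^\top x\|^2/2}.$$
The probability of an event determined by $x$ and this transcript is $\mathbb E_0\mathbb E_x[\mathcal L(x)\mathbf 1_{\rm event}]$. In the inner expectation, $F$ and $V_{j+1}$ are fixed, so Lemma B.6 applies. The powers of $R$ cancel. With $\Lambda=\log(40\pi/\delta^2)$, the determinant bound of Lemma B.5 yields
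$$\begin{aligned}&\mathbb P\Big\{\mathcal N,\ \|V_j^\top x\|\le\varphi\sqrt{N_0},\ \|V_{j+1}^\top x\|>\sqrt\ell+\varsigma\big(\sqrt{(j+1)\ell}+r\big)\Big\}\\&\qquad\le\exp\Big(\frac{j\ell\Lambda}2+\frac{\nu\varphi^2}{2(1-\varphi^2)}-\frac{r^2}2\Big).\end{aligned}\tag{B.3}$$

**Step 3: iteration.** Fix $s\ge0$, put $\omega=5(\sqrt{\ell\Lambda}+s)/\sqrt{N_0}$, and define
$$\varphi_0=0,\qquad\varphi_{j+1}=\frac{\bar\kappa\varphi_j}{\sqrt{1-\varphi_j^2}}+\omega\sqrt{j+1}$$
as long as $\varphi_j<1$. Apply (B.3) with $\varphi=\varphi_j$ and
$$r=\frac{\sqrt\nu\,\varphi_j}{\sqrt{1-\varphi_j^2}}+\sqrt{j\ell\Lambda}+\sqrt{2j}+s.$$
The threshold in (B.3) is then at most $\varphi_{j+1}\sqrt{N_0}$, so
$$\mathbb P\big\{\mathcal N,\ \|V_j^\top x\|\le\varphi_j\sqrt{N_0},\ \|V_{j+1}^\top x\|>\varphi_{j+1}\sqrt{N_0}\big\}\le e^{-j-s^2/2}.\tag{B.4}$$

Let
$$A=\omega\sum_{j\ge1}\sqrt j\,\kappa^{-j},\qquad \tau=\frac{8A^2\bar\kappa^{2p+2}}{1-\kappa^{-2}}.$$
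Suppose first that $\tau\le1$. We claim that $\varphi_j\le2A\bar\kappa^j$ for $j\le p+1$. If this holds up to some $j\le p$, then $\sum_{i\le j}\varphi_i^2\le\tau/2\le1/2$. Using $(1-\varphi_i^2)^{-1/2}\le e^{\varphi_i^2}$ and unrolling the recursion, we get
$$\varphi_{j+1}\bar\kappa^{-j-1}\le A\exp\Big(\sum_{i\le j}\varphi_i^2\Big)\le2A,$$
which proves the claim. Summing (B.4) over $j$ now gives
$$\mathbb P\big\{\mathcal N,\ \|V_{p+1}^\top x\|^2>\tau\|x\|^2\big\}\le2e^{-s^2/2}.$$
For $\tau>1$ this inequality is trivial. By (B.2), $\tau\le C_\rho\kappa^{2p}(\ell\Lambda+s^2)/N$. Integrating the tail, we conclude that, for every $R\ge1$ and every algorithm,
$$\mathbb E\Big[\mathbf 1_{\mathcal N}\frac{\|V_{p+1}^\top x\|^2}{\|x\|^2}\Big]\le C_\rho\kappa^{2p}\,\frac{\ell\log(2/\varepsilon)}N.\tag{B.5}$$

**Step 4: the spectrum and the eigenvector.** Let
$$M=I-\frac{H}{(\sqrt\nu+\sqrt N+3)^2}.$$
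Queries to $M$ and to $H$ are equivalent. By (F1), with probability at least $0.97$, the singular values of $G$ lie within $\sqrt N+3$ of $\sqrt\nu$. On this event, $0\preceq M\preceq I$.

As $R\to\infty$, the matrix $(I+Rxx^\top)^{-1/2}$ tends to the projector onto $x^\perp$. On the same event, $M$ therefore tends to a matrix with eigenpair $(1,x)$ whose other eigenvalues are at most
$$\frac{4\kappa'}{(1+\kappa')^2}<\rho,\qquad\text{where }\kappa'=\frac{\sqrt\nu}{\sqrt N+3}>\kappa .$$
Eigenvalues and simple eigenvectors depend continuously on the matrix. We can thus fix $R$ such that the following event $\mathcal E$ has probability at least $1/2$: the event $\mathcal N$ holds, $0\preceq M\preceq I$, property 1 holds, and $\big\|\hat x-x/\|x\|\big\|\le\delta/(2\sqrt N)$ for a suitable sign of $\hat x$. The required distribution is the law of $M$ given $\mathcal E$.

On $\mathcal E$, the number $\|x\|\,|\hat x_j|$ is within $2\delta\le3\delta a_j$ of $a_j$. After normalization, $\hat x_j^2$ is within a factor
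$$\Big(\frac{1+3\delta}{1-3\delta}\Big)^2\le e^{13\delta}=e^{\varepsilon/2}$$
of $a_j^2/\|a\|^2$, which is property 2. Finally, the conditional expected capture is at most $1/N$ plus four times the left-hand side of (B.5). This is property 3. ∎

### B.4 The adaptive bound for an arbitrary profile

*Proof of Theorem 4.2.* Take the splitting $(u,P)$ of Lemma B.3, and call $\|u_B\|^2$ the mass of a set $B$. Put
$$\eta=\max\Big\{\frac1{p+2},\frac\varepsilon4\Big\}\le\frac12,\qquad v=\frac{16\Phi_*}{\eta\ell}.$$
We may assume that $\kappa^{2p}\ell v\le c_\rho/2$. Otherwise the asserted bound exceeds one for a suitable $C_\rho$.

Every nonexceptional cell has mass at most $\eta v$. Pack these cells into groups, closing a group as soon as its mass reaches $(1-\eta)v$. At least one group closes, because $\Phi_*\le\ell v/32\le1/64$ and $v\le1/8$. Add the exceptional cell and the leftover cells to the first group. The resulting groups $\mathcal G_1,\dots,\mathcal G_N$ have masses $\pi_j$ with
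$$\frac12\le\frac{\pi_1}v\le2+\frac\ell{32}\le\ell,\qquad1-\eta\le\frac{\pi_j}v\le1\quad(j\ge2).$$
From $1=\sum_j\pi_j\le(\ell+N)v$ we get $N\ge1/(2v)$, and hence $\kappa^{2p}\ell\le c_\rho N$.

Set $a_1^2=\pi_1/v$ and $a_j^2=\max\{\pi_j/v,\vartheta\}$ for $j\ge2$. If $\eta=1/(p+2)$, then $a_j^2=\pi_j/v$ for all $j$. Otherwise, $1\le a_j^2v/\pi_j\le(1-\varepsilon/4)^{-1}\le e^{\varepsilon/2}$. In both cases, $a_j^2/\|a\|^2$ is within a factor $e^{\pm\varepsilon/2}$ of $\pi_j$.

Draw $M$ from Proposition B.4. Let $E\in\mathbb R^{n\times N}$ have the orthonormal columns $u_{\mathcal G_j}/\sqrt{\pi_j}$, so that $PE=0$, and define
$$T=P+EME^\top .$$
Then $\mu_k(T)=\mu_1(M)$ and $\mu_{k+1}(T)=\mu_2(M)$. The target eigenspace is spanned by $\operatorname{range}(P)$ and $E\hat x$. Its leverage score at $i\in\mathcal G_j$ is $P_{ii}+u_i^2\hat x_j^2/\pi_j$, which is within a factor $e^{\pm\varepsilon}$ of $\zeta_i$. Thus $T\in\mathcal T(\zeta,\varepsilon,\rho)$.

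The matrices $P$ and $E$ are deterministic, so one pass over $M$ simulates one pass over $T$. If $Q$ is an orthonormal basis of the output, then $\|E^\top Q\|\le1$ gives
$$\operatorname{cap}(Z,\mathcal Q)\le\|Q^\top E\hat x\|^2\le\operatorname{cap}\big(\hat x,\operatorname{range}(E^\top Q)\big).$$
Proposition B.4 bounds the expectation by $C_\rho\kappa^{2p}\log(2/\varepsilon)\,\ell/N$. The theorem follows from $\ell/N\le32\Phi_*/\eta$ and $1/\eta\le4\min\{p+2,1/\varepsilon\}$. ∎

*Proof of Corollary 4.4.* Theorem 4.3 gives $\mathcal V_p\ge1/2$ once $\kappa^{2p}\Phi_*\ge120$. This proves the upper bound and shows that $p_*+2\le C_\rho\log(2/\Phi_*)$. Theorem 4.2 then gives $1/2\le C_\rho D\kappa^{2p_*}\Phi_*$, which is the lower bound. ∎

### B.5 High accuracy and block models

*Proof of Proposition 4.5.* By monotonicity in $\varepsilon$, we may assume that $\varepsilon>0$. Since $\ell\le n$, a large $C_\rho$ ensures that
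$$2^n(4\sqrt\varepsilon)^{\ell-1}\le\frac19,\qquad 3\sqrt\varepsilon\le\frac{1-\rho}2.$$
The algorithm queries a Gaussian $G\in\mathbb R^{n\times\ell}$. It calls $(\theta,y)$ admissible if $\theta>0$, $y_i=\pm\sqrt{\zeta_i}$ for all $i$, and $\|G^\top(T-\theta I)y\|\le3\varepsilon\sqrt\ell\,\theta$. It returns the span of an admissible $y$ with largest $\theta$, if there is one.

Let $z$ be the leading eigenvector, and let $y_*$ be the candidate with the signs of $z$. Then $\|y_*-z\|\le\varepsilon$, so $\|(T-\mu_1I)y_*\|\le\varepsilon\mu_1$. By Markov's inequality, $(\mu_1,y_*)$ is admissible with probability at least $8/9$.

By (F2) with $b=2$ and a union bound, with probability at least $8/9$ we have $\|G^\top h\|\ge\sqrt{\varepsilon\ell}\,\|h\|$ for every candidate $y$ and every $h\in\operatorname{span}\{y,Ty\}$.

When both events hold, every admissible pair satisfies $\|(T-\theta I)y\|\le3\sqrt\varepsilon\,\theta$. Hence a largest admissible $\theta$ exists, and it is at least $\mu_1$. The sine of the angle between the returned vector and $z$ is at most $3\sqrt\varepsilon\,\theta/(\theta-\mu_2)\le1/2$. The expected capture is at least $\frac79\cdot\frac34>\frac12$. ∎

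*Proof of Proposition 4.6.* Let the distinct degrees be $\delta_j$, with multiplicities $n_j$, and put
$$\theta_j=\min\Big\{1,\frac{2t_K\operatorname{vol}}{K\delta_j}\Big\},\qquad r_j=\Big\lfloor\frac{(n_j-1)\theta_j}2\Big\rfloor .$$
Independently in each degree class, assign two uniformly random disjoint sets of $r_j$ nodes to $\mathcal C_1$ and $\mathcal C_2$. The definition of $t_K$ gives $\sum_jn_j\theta_j\delta_j/2=\operatorname{vol}/K$. Both communities therefore have the same volume
$$v_1=\sum_jr_j\delta_j\in\Big[\frac{\operatorname{vol}}K-\frac32\Delta,\ \frac{\operatorname{vol}}K\Big].$$
Assign each remaining node in turn to whichever of the other $K-2$ communities currently has the least volume. Their final volumes differ by at most $\max_id_i\le\Delta$, and their average lies in $[\operatorname{vol}/K,\operatorname{vol}/K+3\Delta]$. This proves the assertion on the volumes.

For any $\lambda\in(0,1)$, take $\psi_i=d_i$ and
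$$B_{ab}=\frac{1-\lambda}{\operatorname{vol}}+\frac{\lambda\,\mathbf 1\{a=b\}}{\operatorname{vol}(\mathcal C_a)}.$$
Then $B$ is positive definite, and the degrees are $d_i$.

Let $f=\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}$. The unit vector with entries $u_i=f_i\sqrt{d_i/(2v_1)}$ belongs to the target eigenspace. Its restrictions to the degree classes are independent and centered, so $\mathbb Euu^\top$ is block diagonal. The block of class $j$ is zero if $n_j=1$, and otherwise it equals
$$\frac{r_j\delta_j}{(n_j-1)v_1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n_j}\Big).$$
Hence $\|\mathbb Euu^\top\|\le t_K\operatorname{vol}/(Kv_1)\le t_K/(1-2\beta)$.

The projector $\Pi$ onto $\operatorname{range}(P_\perp\Omega)$ has rank at most $\ell$ and is independent of the communities. The expected capture is therefore at most $\mathbb E\,u^\top\Pi u\le\ell t_K/(1-2\beta)$. The last assertion follows from the definition of $t_K$. ∎
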